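# A Fourth-Root Speedup Law for Least Squares in Bandwidth-Limited Data-Parallel Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient quantization is meant to make training scale with the number of workers when links are slow. We determine how far it can scale for ridge regression. In our model, $N$ workers sample data independently and communicate through a parameter server. Moving one bit per coordinate across a link takes as long as $D$ gradient evaluations. For condition number bound $\kappa$, $1\le D\le\kappa$, and dimension at least a fixed polynomial in $N\kappa$, the optimal time to a constant-factor approximation is

$$
\sqrt\kappa+D+\frac\kappa N+\frac{\sqrt{\kappa D}}{N^{1/4}},
$$

up to a factor $\kappa^{o(1)}$. The last term describes the bandwidth-limited regime, where halving the time takes sixteen times as many workers. The upper bound combines local steps, two-way quantization and recursive acceleration. The lower bound allows arbitrary randomized algorithms and arbitrary encodings of the messages.

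## 1 INTRODUCTION

Data-parallel training divides gradient computation among workers, and its running time is often dominated by communication. A common remedy is to send gradients in low precision [2, 3]. Yu, Wu and Huang [1] combined this idea with variance reduction and momentum. They showed that $O(\log\sqrt d)$ bits per coordinate preserve the accelerated rate, and they assessed scalability with a performance model.

Guarantees of this kind leave the underlying question open: *given the bandwidth of each link, how much faster can $N$ workers be made to train?* A method that sends a whole vector in every iteration pays the same transmission time per iteration for every $N$. Shorter messages and local steps might do better. A complete answer has to account for both, and for every other way of encoding information.

**Contribution.** We study the composite problem

$$
\min_{x\in\mathbb R^d}P(x)=\frac1n\sum_{i=1}^nf_i(x)+h(x),\qquad
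f_i(x)=\tfrac12\|A_ix-b_i\|^2,\quad h(x)=\frac{\|x\|^2}{2\kappa},
\tag{1}
$$

where each $(A_i,b_i)$ is a block of data rows of norm at most one. Workers draw their samples independently, and the goal is a factor-two approximation of the optimal value, up to an additive $\kappa^{-2}$. Each link carries $d/D$ bits per gradient evaluation, with $1\le D\le\kappa$. Put

$$
T_*=\sqrt\kappa+D+\frac\kappa N+\frac{\sqrt{\kappa D}}{N^{1/4}}.
$$

(1) We give an algorithm that takes $\kappa^{o(1)}T_*$ steps, for every $n$ and $d$ (Theorem 1).

(2) We prove that every algorithm in this model needs $\kappa^{-o(1)}T_*$ steps when $d\ge(N\kappa)^C$, for an absolute constant $C$ (Theorem 2). This bound also applies to every problem class that contains (1).

(3) We obtain the complete scaling curve in Table 1.

| Number of workers | Optimal time | Speedup |
|---|---|---|
| $N\le(\kappa/D)^{2/3}$ | $\kappa/N$ | linear |
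| $(\kappa/D)^{2/3}\le N\le\min\{D,\kappa/D\}^2$ | $\sqrt{\kappa D}/N^{1/4}$ | fourth root |
| $N\ge\min\{D,\kappa/D\}^2$ | $\sqrt\kappa+D$ | saturated |

*Table 1: Optimal time up to $\kappa^{o(1)}$, for $\kappa^{1/4}\le D\le\kappa$ and $d\ge(N\kappa)^C$. For smaller $D$ the middle regime is absent.*

## 2 RELATED WORK

**Gradient compression.** Low-precision gradients and gradient differences are analyzed in [1–4]. Methods that compress both directions include [5, 6]. The discussion in [6] gives their total communication for general smooth strongly convex problems as $\tilde O(d\sqrt\kappa)$. For nonconvex problems, gains from additional workers are known under structural assumptions [7, 8].

**Local computation.** The trade-off between local work and communication rounds is studied in [11, 12]. Closest to our upper bound are Novoselov, Dorn, Dvinskikh and Gasnikov [13], who determine the minimax rate for interpolating quadratics with unrestricted messages. If each round is charged $D$ steps, their method reaches error $\|x^*\|^2/\kappa$ in $O(\sqrt{\kappa D}+\kappa/N)$ steps. The first term does not decrease with $N$. We use their description of local steps by a spectral surrogate.

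**Lower bounds.** He, Huang and Yuan [10] prove lower bounds for methods that communicate through given unbiased compressors. Closest in aim is Tyurin [9]. He shows that two-way bandwidth limits essentially prevent scaling in nonconvex stochastic optimization, for zero-respecting methods with random sparsification. Bounds for arbitrary encodings [14, 15] count total bits. Bounds for arbitrary matrix–vector algorithms [16–18] do not involve communication.

To our knowledge, neither the fourth-root upper bound for this model nor a matching lower bound has appeared before.

## 3 PRELIMINARY

### 3.1 Data-Parallel Network

There are $N$ workers and a parameter server that holds no data. In one **step**:

1. each worker evaluates one gradient $\nabla f_i(x)$ at a point of its choice;
2. each worker sends $B$ bits to the server;
3. the server sends $B$ bits to each worker, possibly different bits to different workers.

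We write $D=d/B$. All other computation is free, memory is unlimited, and public random coins are available. Queries and messages are arbitrary measurable functions of what a party has seen.

### 3.2 Low-Precision Representation and Quantization

For $\omega\ge1$ and $\zeta>0$, define $Q_{\omega,\zeta}(u)$ as follows. Round each coordinate of $u$ to a neighboring multiple of $\zeta/\sqrt d$, using the unbiased stochastic rounding of [1, 2]. Keep $k=\lceil d/\omega\rceil$ coordinates chosen uniformly with public coins. Multiply these by $d/k$ and set the others to zero.

**Lemma 1.** *Suppose $\|u\|\le a$ for a known $a\ge\zeta$. Then $Q=Q_{\omega,\zeta}(u)$ satisfies*

$$
\mathbf EQ=u,\qquad \mathbf E\|Q\|^2\le\omega(\|u\|^2+\zeta^2),\qquad\|Q\|\le\omega(\|u\|+\zeta).
$$

*If $\omega=1$, then $\|Q-u\|\le\zeta$. Sending $Q$ takes $O\big((1+D/\omega)\log(2\omega a/\zeta)\big)$ steps.*

### 3.3 Notation

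The minimizer of (1) is $x^*$, and $P^*=P(x^*)$. We put $P_i=f_i+h$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_M^2=x^\top Mx$. The orthogonal projection onto a subspace $V$ is $\Pi_V$, with $\Pi_V^\perp=I-\Pi_V$. For $V'\subseteq V$, we write $V\ominus V'=V\cap V'^\perp$. Logarithms have base two.

**Convergence metric.** An algorithm *solves* (1) if on every instance, with probability at least $2/3$, worker 1 outputs $\hat x$ with

$$
P(\hat x)\le2P^*+\kappa^{-2}.
\tag{2}
$$

### 3.4 Assumption

**Assumption 1.** Each worker has its own sequence of independent uniform indices from $\{1,\dots,n\}$. In step $k$ it may query any of its first $k$ indices.

A worker may therefore store and reuse its samples. Workers cannot arrange to query the same component, so the common mini-batch in the double sampling of [1] lies outside this model.

**Assumption 2.** We have $\|A_i\|\le1$ and $\|b_i\|\le1$. The number of components and the number of rows in each component are unrestricted.

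Throughout, $1\le D\le\kappa$, and $\kappa$ exceeds an absolute constant.

## 4 ACCELERATED LOW-PRECISION ALGORITHM

### 4.1 Local Steps as Preconditioners

Let $W_i=I-\frac12\nabla^2P_i$ and $W=\mathbf E_iW_i$, so that $0\preceq W_i\preceq I$. A worker obtains $W_iu$ from the gradient difference $\nabla f_i(u)-\nabla f_i(0)$. Applying $t$ such maps with fresh samples gives an unbiased estimate of $W^tu$ and never increases the norm.

Set

$$
\Lambda=\big\lceil2^{\sqrt{\log\kappa\log\log\kappa}}\big\rceil,\qquad t_0=\max\{1,\lfloor D/\sqrt N\rfloor\},
$$

$$
t_j=\min\{t_0\Lambda^j,\lfloor D\rfloor\},\qquad\lambda_j=\frac1{t_0\Lambda^{2j}},\qquad M_j=\frac{I-W^{t_j}}{t_j}+\lambda_jI .
$$

Let $J$ be the first index with $\lambda_J\le1/\kappa$, and put $M_{-1}=2I/t_0$. For $w\in[0,1]$, the quantity $1-w^t$ is nondecreasing in $t$ and $(1-w^t)/t$ is nonincreasing. Hence

$$
M_j\preceq M_{j-1}\preceq\Lambda^2M_j\qquad(0\le j\le J).
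\tag{3}
$$

Algorithm 1 solves systems in $M_j$ using $M_{j-1}$ as a preconditioner. This follows the pattern of recursive preconditioning [20] with inexact momentum iterations [21].

> **Algorithm 1.** All samples and quantizations are fresh and independent.
>
> **$\mathrm{Mult}_j(x)$.** The server normalizes $x$ and rescales the answer, returning $0$ if $x=0$.
> 1. Send each worker an independent copy of $Q_{\omega,\zeta}(x)$.
> 2. Each worker runs $R$ trajectories of $t_j$ updates $u\leftarrow W_iu$ from the received vector. It returns $Q_{\omega,\zeta}$ of the average endpoint.
> 3. Average the replies to obtain $\bar u$. Return $(x-\bar u)/t_j+\lambda_jx$.
>
> **$\mathrm{Solve}_j(r)$.** If $j=-1$, return $t_0r/2$. Otherwise put $x_{-1}=x_0=0$ and $\theta=1-1/\Lambda$, and return $x_m$, where
> $$x_{k+1}=x_k+\theta^2(x_k-x_{k-1})+\mathrm{Solve}_{j-1}\big(r-\mathrm{Mult}_j(x_k)\big).$$
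>
> **Main.** Start from $x=0$ and repeat $O(\log\kappa)$ times:
> 1. Send $Q_{1,\zeta'}(x)$ to all workers.
> 2. Each worker runs $R'$ trajectories of $t_J$ updates $u\leftarrow u-\frac12\nabla P_i(u)$. It returns $Q_{1,\zeta'}$ of the average endpoint.
> 3. Average the replies to obtain $\bar u$. Set $x\leftarrow x-\mathrm{Solve}_J((x-\bar u)/t_J)$. Abort if $\|x\|>\kappa^2$.
>
> Finally, worker 1 receives $Q_{1,\zeta'}(x)$, takes $t_J$ SGD steps of size $1/40$, and outputs the average of the points it queried in those steps.

### 4.2 Communication Schemes and Complexities

Put

$$
\epsilon_1=\frac1{48\Lambda^2},\qquad\epsilon_2=\frac{\epsilon_1}{8\Lambda^3},\qquad\omega_j=\frac{\epsilon_2\sqrt N\,t_j\lambda_j}2 .
$$

Level $j$ uses $\zeta=\epsilon_2t_j\lambda_j/4$ and one of two schemes.

**(a) Short messages.** If $\omega_j\ge1$, take $\omega=\min\{\omega_j,D\}$ and $R=1$.

**(b) Whole vectors.** If $\omega_j<1$, take $\omega=1$ and $R=\lceil8/(\epsilon_2^2Nt_j\lambda_j)\rceil$.

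The main loop uses $\zeta'=c_1/(4\kappa^2)$ and $R'=\lceil6\kappa/(c_1^2Nt_J)\rceil$, where $c_1$ is a small absolute constant.

### 4.3 Theoretical Analysis

**Lemma 2.** *$\mathrm{Mult}_j$ takes $\Lambda^{O(1)}(t_0\Lambda^j+t_0\Lambda^{2j}/N)\log\kappa$ steps, and*

$$
\mathbf E\|\mathrm{Mult}_j(x)-M_jx\|_{M_j^{-1}}^2\le\epsilon_2^2\|x\|_{M_j}^2 .
$$

**Lemma 3.** *For some $m=O(\Lambda\log\Lambda)$ and all $j\le J$,*

$$
\mathbf E\|\mathrm{Solve}_j(r)-M_j^{-1}r\|_{M_j}^2\le\epsilon_1^2\|r\|_{M_j^{-1}}^2 .
$$

**Theorem 1.** *Under Assumptions 1 and 2, for $1\le D\le\kappa$, Algorithm 1 solves (1) in*

$$
2^{O(\sqrt{\log\kappa\log\log\kappa})}\left(\sqrt\kappa+D+\frac\kappa N+\frac{\sqrt{\kappa D}}{N^{1/4}}\right)
$$

*steps.*

*Remarks.* In $t$ steps a link carries about a fraction $\varphi=t/D$ of a vector. Compressing both directions multiplies the variance by about $\varphi^{-2}$, which averaging cancels when $N\varphi^2\approx1$. This gives $t\approx D/\sqrt N$. Those $t$ local steps reduce the condition number to $\kappa/t$, so acceleration costs $t\sqrt{\kappa/t}=\sqrt{\kappa D}/N^{1/4}$. The higher levels prevent momentum from amplifying the remaining noise.

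## 5 LOWER BOUND FOR ARBITRARY ENCODINGS

The hard instance is Gaussian regression. Fix a unit vector $b$. Let $G\in\mathbb R^{d\times d}$ and $\Gamma_1,\dots,\Gamma_n\in\mathbb R^{p\times d}$ have independent $\mathcal N(0,1/d)$ entries. Set

$$
A_i=\tfrac19\Gamma_iG,\qquad b_i=\tfrac19\Gamma_ib,\qquad\rho=p/d\le1 .
\tag{4}
$$

In this section and its proofs, "poly" means $(N\kappa)^{O(1)}$ with an absolute exponent, and $d\ge(N\kappa)^C$ for a sufficiently large $C$. An event is *negligible* if its probability is at most $e^{-d/\mathrm{poly}}$. A union of $e^{\mathrm{poly}}$ such events is again negligible.

We consider runs of at most $2\kappa$ steps, with $n$ and $1/\rho$ at most poly. In Lemmas 4 and 5, the algorithm's coins and the sampled indices are fixed, and these indices are all distinct.

Divide a run into phases of $t$ steps. Let $V_s$ be the span of all points queried in the first $s$ phases, with $V_0=\{0\}$. The central property is that no phase adds an approximate null vector of $G$:

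$$
\|x\|\le\gamma\|Gx\|\qquad\text{for all }s\text{ and all }x\in V_s\ominus V_{s-1}.
\tag{5}
$$

**Lemma 4.** *Let $\ell=64\cdot2^{\sqrt{\log N}}$. If $1\le t\le D/(400\sqrt N)$ and $\rho\le1/(\ell t)$, then (5) holds with $\gamma=2^{O(1+\sqrt{\log N})}$, outside a negligible event. For $t=1$ it holds with $\gamma=2$, without these two conditions.*

**Lemma 5.** *Let $2\le K\le\mathrm{poly}$ and $\Psi(x)=\|Gx-b\|^2+\|x\|^2/K^2$. Outside a negligible event:*

*(i) $\min\Psi=O(1/K)$;*

*(ii) if a run of $r$ phases satisfies (5) with $\gamma\ge2$, then $\Psi(\hat x)\ge1/(1000\gamma^2(r+1))$.*

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $1\le D\le\kappa$ and $d\ge(N\kappa)^C$. Every algorithm that solves (1) in $T$ steps has*

$$
T=\Omega\left(\sqrt\kappa+D+\frac\kappa N+2^{-O(\sqrt{\log N})}\frac{\sqrt{\kappa D}}{N^{1/4}}\right).
$$

For $N\ge\kappa^2$ the last term of $T_*$ is at most $\sqrt\kappa$. The two theorems therefore give the following.

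**Corollary 1.** *Under the hypotheses of Theorem 2, the optimal number of steps is $T_*$, up to a factor $2^{O(\sqrt{\log\kappa\log\log\kappa})}$.*

*Remarks.* A phase in Lemma 4 may carry on the order of $\sqrt N\,d$ bits in total, enough to describe many vectors. So the proof uses the two directions of each link separately. The uplink limit keeps most of a worker's sampling noise private. This forces any approximate null vector to be visible, with some loss, to a small group of workers. The downlink limit then shows that such a group has received too little to find one.

## 6 CONCLUSION

For high-dimensional ridge regression with independent sampling, we have determined the optimal time to a constant-factor approximation under a per-link bandwidth limit, up to $\kappa^{o(1)}$. Quantization lets additional workers help after linear speedup ends, and the best possible gain is a fourth root.

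Three restrictions remain. The upper bound uses the quadratic objective. The lower bound uses components with many rows. It also relies on workers not coordinating their samples.

# Supplementary Materials

## A Proof of Lemma 1

The rounded vector $\tilde u$ is unbiased and satisfies $\|\tilde u-u\|\le\zeta$. Subsampling preserves the mean and multiplies the second moment by $d/k\le\omega$. It multiplies the norm by at most $d/k$.

The message is an integer point of $\mathbb R^k$ with norm at most $2a\sqrt d/\zeta\le2a\sqrt{\omega k}/\zeta$. By comparison of volumes there are $(O(a\sqrt\omega/\zeta))^k$ such points. So $O(k\log(2\omega a/\zeta))$ bits suffice, and $k/B\le1+D/\omega$. ∎

## B Proof of Theorem 1

**Proof of Lemma 2.** Drop the subscript $j$ from $M,t,\lambda$, and let $\|x\|=1$. The error is $(W^tx-\bar u)/t$. Since $M\succeq\lambda I$, its $M^{-1}$-norm is at most $\|W^tx-\bar u\|/(t\sqrt\lambda)$. Also $\|x\|_M\ge\sqrt\lambda$.

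In scheme (a), the replies are independent with mean $W^tx$. By Lemma 1 and $\|W_i\|\le1$, each has second moment at most $\omega(\omega(1+\zeta^2)+\zeta^2)\le3\omega^2$. The relative root-mean-square error is therefore at most $\sqrt3\,\omega/(\sqrt N\,t\lambda)\le\epsilon_2$.

In scheme (b), the two roundings change $\bar u$ by at most $2\zeta$. A trajectory started exactly at $x$ has variance at most

$$
\|x\|^2-\|W^tx\|^2\le2x^\top(I-W^t)x\le2t\|x\|_M^2 .
$$

The relative error is thus at most $\sqrt{2/(NRt\lambda)}+2\zeta/(t\lambda)\le\epsilon_2$.

Local computation takes $2tR=O(t+1/(\epsilon_2^2N\lambda))$ steps. Communication takes $O((1+D/\max\{1,\omega_j\})\log\kappa)$ steps. If $t=t_0\Lambda^j$, then $t\lambda=\Lambda^{-j}$ and $D/\omega_j\le4t_0\Lambda^j/\epsilon_2$. Otherwise $D\le2t_0\Lambda^j$. Both cases give the stated time. ∎

**Proof of Lemma 3.** We use induction on $j$. The case $j=-1$ is exact. Put

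$$
e_k=x_k-M_j^{-1}r,\qquad a_k=\big(\mathbf E\|e_k\|_{M_{j-1}}^2\big)^{1/2},\qquad H=M_{j-1}^{-1}M_j .
$$

By (3), $H$ is self-adjoint in the $M_{j-1}$ inner product, with spectrum in $[\Lambda^{-2},1]$. The iteration reads

$$
e_{k+1}=\big((1+\theta^2)I-H\big)e_k-\theta^2e_{k-1}+\eta_k ,
$$

where $\eta_k$ collects the errors of the two calls.

By Lemma 2 and (3), the multiplication error has root-mean-square $M_{j-1}^{-1}$-norm at most $\epsilon_2(a_k+a_0)$. With the induction hypothesis,

$$
\big(\mathbf E\|\eta_k\|_{M_{j-1}}^2\big)^{1/2}\le\epsilon_1a_k+(1+\epsilon_1)\epsilon_2(a_k+a_0)\le3\epsilon_1a_k+2\epsilon_2a_0 .
$$

Every eigenvalue $z$ of $H$ satisfies $1+\theta^2-z=2\theta\cos\psi$ for a real $\psi$. The fundamental solution of the scalar recurrence is $\theta^k\sin((k+1)\psi)/\sin\psi$, whose modulus is at most $(k+1)\theta^k$. Hence

$$
a_k\le(2k+1)\theta^ka_0+\sum_{l=0}^{k-1}(l+1)\theta^l\,(3\epsilon_1a_{k-1-l}+2\epsilon_2a_0).
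$$

Let $\vartheta=1-1/(2\Lambda)$, so that $\theta\le\vartheta^2$. Then

$$
(2k+1)\theta^k\le4\Lambda\vartheta^k,\qquad\sum_{l<k}(l+1)\theta^l\vartheta^{k-1-l}\le8\Lambda^2\vartheta^k,\qquad\sum_{l\ge0}(l+1)\theta^l=\Lambda^2 .
$$

Induction on $k$ gives $a_k\le(8\Lambda\vartheta^k+4\Lambda^2\epsilon_2)a_0$. By (3), $a_0\le\Lambda\|r\|_{M_j^{-1}}$ and $\|\cdot\|_{M_j}\le\|\cdot\|_{M_{j-1}}$. It remains to choose $m$ with $8\Lambda^2\vartheta^m\le\epsilon_1/2$. ∎

**Proof of Theorem 1.** *Accuracy.* First ignore the abort rule and allow messages of any length. Put $t=t_J$ and $M=(I-W^t)/t$. We have $W\preceq(1-\frac1{2\kappa})I$ and $t\le\kappa$. The inequality $(1-z)^t\le1/(1+tz)$ therefore gives

$$
M\succeq\frac I{3\kappa},\qquad M\preceq M_J\preceq4M .
$$

Each $P_i$ is nonnegative and 2-smooth, so $\|\nabla P_i\|^2\le4P_i$. Let $g_i=\nabla P_i(x^*)$, which has mean zero. One SGD step in the main loop maps the error $e$ to $W_ie-g_i/2$, and

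$$
\begin{aligned}
\mathbf E\|W_ie-g_i/2\|^2&=\mathbf E\big[\|W_ie\|^2+\langle(I-W_i)e,g_i\rangle+\|g_i\|^2/4\big]\\
&\le\mathbf E\big[\|W_ie\|^2+\|(I-W_i)e\|^2+\|g_i\|^2/2\big]\le\|e\|^2+2P^*.
\end{aligned}
$$

So a trajectory from $x=x^*+e$ ends with mean $x^*+W^te$ and variance at most $2t(\|e\|_M^2+P^*)$.

Write $(x-\bar u)/t=Me+\nu$ and $a=(\mathbf E\|e\|_{M_J}^2)^{1/2}$. The choices of $R'$ and $\zeta'$ give

$$
\big(\mathbf E\|\nu\|_{M_J^{-1}}^2\big)^{1/2}\le\frac{\sqrt{3\kappa}}t\left(\sqrt{\frac{2t(a^2+P^*)}{NR'}}+2\zeta'\right)\le c_1\big(a+\sqrt{P^*}+\kappa^{-1}\big).
$$

The map $I-M_J^{-1}M$ contracts the $M_J$-norm by $3/4$. By Lemma 3, for $c_1\le1/20$, one round replaces $a$ by at most $0.9a+2c_1(\sqrt{P^*}+\kappa^{-1})$.

Since $P^*\le P(0)\le1/2$, we have $\|x^*\|\le\sqrt\kappa$, and initially $a=O(\sqrt\kappa)$. After $O(\log\kappa)$ rounds and the last rounding, the point $x=x^*+e$ received by worker 1 satisfies

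$$
\mathbf E\|e\|_M^2=O(c_1^2)(P^*+\kappa^{-2}).
$$

The last stage uses the standard analysis for nonnegative smooth losses [22]. For any $u$, an SGD step of size $\eta$ satisfies

$$
\|x^+-u\|^2\le\|x-u\|^2-2\eta(P_i(x)-P_i(u))+4\eta^2P_i(x).
$$

Take $u=x^*+W^te$. Then $P(u)-P^*=e^\top(I-W)W^{2t}e\le\|e\|_M^2$ and $\|x-u\|^2\le t\|e\|_M^2$. Summing over $t$ steps with $\eta=1/40$ and using convexity gives

$$
0.95\,\mathbf EP(\hat x)\le P^*+21\,\mathbf E\|e\|_M^2 .
$$

For small $c_1$, it follows that $\mathbf EP(\hat x)-P^*\le0.1(P^*+\kappa^{-2})$. By Markov's inequality, (2) holds with probability at least $0.9$.

Every main iterate has $\mathbf E\|x\|^2=O(\kappa^2)$. The abort rule is therefore triggered with probability $O(\kappa^{-2}\log\kappa)\le0.1$. With that rule in place, every transmitted vector has norm $\kappa^{O(1)}$, so Lemma 1 applies.

*Time.* One call of $\mathrm{Solve}_J$ calls $\mathrm{Mult}_j$ exactly $m^{J-j+1}$ times. By Lemma 2 it takes at most

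$$
(J+1)\,\big(O(\log\Lambda)\big)^{J+1}\Lambda^{O(1)}\big(t_0\Lambda^J+t_0\Lambda^{2J}/N\big)\log\kappa
$$

steps. Here $t_0\Lambda^{2J}\le\Lambda^2\kappa$ and $J=O(\log\kappa/\log\Lambda)$. This is $2^{O(\sqrt{\log\kappa\log\log\kappa})}(\sqrt{\kappa t_0}+\kappa/N)$. The rest of each round, and the last stage, take $O(D\log\kappa+\kappa/N)$ steps. Finally, $\sqrt{\kappa t_0}\le\sqrt\kappa+\sqrt{\kappa D}/N^{1/4}$. ∎

## C Gaussian Tools

We use the following standard bound [23]. Let a $d\times k$ matrix, $k\le d$, have independent $\mathcal N(0,1/d)$ entries. Then all its singular values lie within $\sqrt{k/d}+z$ of $1$, except with probability $2e^{-z^2d/2}$.

**Lemma 6.** *Let $w_1,w_2,\dots$ be at most $k$ vectors. Suppose that, given the past, $w_i\sim\mathcal N(0,\Pi_{E_i}^\perp/d)$, where $E_i$ is determined by the past and has dimension at most $k$. If $0<\delta\le1/2$ and $d\ge16k^2/\delta^2$, then the singular values of $[w_1,w_2,\dots]$ lie in $[1-\delta,1+\delta]$, except with probability $3e^{-\delta^2d/32}$.*

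*Proof.* Pad the sequence to length $k$, and add to each $w_i$ an independent $\mathcal N(0,\Pi_{E_i}/d)$ vector. The resulting columns are independent $\mathcal N(0,I/d)$ vectors, so the bound above applies with $z=\delta/4$. The added matrix has squared Frobenius norm stochastically dominated by $\chi^2_{k^2}/d$. That norm exceeds $k/\sqrt d+\delta/4$ with probability at most $e^{-\delta^2d/32}$. ∎

**Query processes.** A *query process* adaptively reveals products $Gv$, products $G^\top u$, and fresh random variables independent of $G$. Let $V$ and $U$ be the spans of the vectors $v$ and $u$ used so far.

Given everything revealed, $\Pi_U^\perp G\Pi_V^\perp$ has the law of $\Pi_U^\perp G'\Pi_V^\perp$ for an independent copy $G'$. This follows by induction, because orthogonal components of an isotropic Gaussian are independent. Conditioning of this kind is standard in matrix–vector lower bounds; see [16].

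Orthonormalize the two kinds of queries in order as $v_1,v_2,\dots$ and $u_1,u_2,\dots$. Define

$$
g_k=\Pi_U^\perp Gv_k,\qquad z_l=\Pi_V^\perp G^\top u_l ,
$$

with $U$ and $V$ taken at the time of the query. Both sequences have the form required by Lemma 6.

If $u_l$ precedes $v_k$, then $\langle z_l,v_k\rangle=\langle u_l,Gv_k\rangle$. Otherwise $\langle z_l,v_k\rangle=0$. So for $x$ in the final span $V$,

$$
Gx=Sx+Zx,\qquad\text{where}\quad Sv_k=g_k,\quad Zx=\sum_lu_l\langle z_l,x\rangle .
\tag{6}
$$

Moreover, $Zv_k$ lies in the span of those $u_l$ that precede $v_k$.

**Simulating the samples.** Since the indices are distinct, each $\Gamma_i$ is used by only one worker. A query at $x$ returns $G^\top\Gamma_i^\top\Gamma_iy/81$, where $y=Gx-b$. We expose $\Gamma_i$ by the same conditioning argument.

Suppose $y$ enlarges the span $Y$ of the residuals queried on sample $i$, raising its dimension to $k$. Let $\hat y$ be the new unit direction. Let $\sigma o_k$, with $\|o_k\|=1$, be the component of $\Gamma_i\hat y$ orthogonal to $o_1,\dots,o_{k-1}$. Reveal $r_k=\Gamma_i^\top o_k$. Conditionally on the past,

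$$
d\sigma^2\sim\chi^2_{p-k+1},\qquad r_k=\sigma\hat y+\Pi_Y^\perp\xi ,
$$

with an independent $\xi\sim\mathcal N(0,I/d)$. Also $\Gamma_i^\top\Gamma_iy=\sum_{j\le k}r_j\langle r_j,y\rangle$ for all $y\in Y$.

We may therefore generate the run from $G$ and independent private *tapes*. For each step, a worker's tape holds one vector $\xi$ and a uniform variable that generates $\sigma$. We may assume that every worker queries in every step.

Index the (worker, step) pairs by $\tau$. At $\tau$, the worker obtains $Gx_\tau$, reads its tape, and obtains $G^\top r_\tau$, where

$$
r_\tau=\xi_\tau+y'_\tau,\qquad y'_\tau=\sigma\hat y-\Pi_Y\xi_\tau .
\tag{7}
$$

If $Y$ does not grow, set $y'_\tau=0$ and make this product anyway. The run is now a query process.

The vector $y'_\tau$ is a linear combination of that worker's residuals so far. Furthermore, $\|y'_\tau\|^2\le2(\sigma^2+\|\Pi_Y\xi_\tau\|^2)$, and the right side is distributed as $2\chi^2_{p+1}/d$. Outside a negligible event,

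$$
\|G\|\le3\quad\text{and}\quad\|y'_\tau\|^2\le4\rho\ \text{ for all }\tau .
\tag{8}
$$

## D Proof of Lemma 4

Fix phase $s$. Let $F$ be the span of $b$, $GV_{s-1}$ and all earlier vectors $\xi_\tau$. Condition on the earlier tapes, on the restriction of $G$ to $V_{s-1}$, and on the restriction of $G^\top$ to $F$. These data determine the earlier run. They are revealed by a query process that has reached $V=V_{s-1}$ and $U=F$.

Put $\tilde G=\Pi_F^\perp G$, which vanishes on $V_{s-1}$. For a set $\mathcal A$ of workers, define

$$
V_{\mathcal A}=\operatorname{span}\{\Pi_{V_{s-1}}^\perp x_\tau:\ \tau\text{ is a query of }\mathcal A\text{ in this phase}\}.
$$

For the set of all workers this space is $V_s\ominus V_{s-1}$. It suffices to prove $\|x\|\le\gamma\|\tilde Gx\|$ there.

If $t=1$, this space is determined by the conditioning. Lemma 6 then gives $\gamma=2$, which is the last assertion of Lemma 4.

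For the main assertion, put $\varphi=t/D\le1/(400\sqrt N)$. Each worker sends $\varphi d$ bits and receives $\varphi d$ bits in the phase. From now on $\tau$ ranges over this phase.

By (7), for each query $\tau$ of a worker $a$, there is $q_\tau\in V_{\{a\}}$, spanned by its projected queries up to $\tau$, such that

$$
\Pi_F^\perp r_\tau=\tilde Gq_\tau+\tilde\xi_\tau,\qquad\tilde\xi_\tau=\Pi_F^\perp\xi_\tau,\qquad\|\tilde Gq_\tau\|\le\|y'_\tau\| .
\tag{9}
$$

Let $X$ be the $d\times Nt$ matrix with columns $\xi_\tau$. A subscript on $X$, or on a coefficient vector $c\in\mathbb R^{Nt}$, restricts it to the indicated workers.

### D.1 The uplink limit

**Lemma 7.** *Outside a negligible event, every $\mathcal A$ and every $x\in V_{\mathcal A}$ satisfy*

$$
\|X_{\mathcal A^c}^\top\tilde Gx\|\le14\sqrt\varphi\,\|\tilde Gx\| .
$$

*Proof.* Condition also on $G$. The tapes of this phase remain independent, with their original laws. Let $\pi$ be the transcript of the phase.

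A given transcript occurs exactly when each worker's tape lies in a set $E_a(\pi)$. This is the set of tapes on which worker $a$, given the incoming messages in $\pi$, sends the outgoing messages in $\pi$. So the tapes are still independent given $\pi$.

Fix the tapes of all workers other than $a$. The transcript is then determined by the bits that $a$ sends, so it has at most $2^{\varphi d}$ possible values. Each has probability at most $\Pr(E_a(\pi))$. It follows that, outside a negligible event,

$$
\Pr(E_a(\pi))\ge e^{-2\varphi d}\qquad\text{for every }a .
\tag{10}
$$

By Lemma 6, the event that $\|X_a^\top X_{a'}\|>\varphi/N$ for some $a\ne a'$ is negligible. By Markov's inequality, its conditional probability given $\pi$ is negligible too, for all but a negligible set of transcripts. Fix a transcript with this property and with (10).

Take $k=\lceil1/\varphi\rceil$ independent copies $X^1,\dots,X^k$ from the conditional law, and let $\bar X$ be their average.

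*Diagonal blocks.* By (10), the joint law of $X_a^1,\dots,X_a^k$ has density at most $e^{2k\varphi d}\le e^{4d}$ with respect to independent Gaussians. For independent Gaussians, $\sqrt k\,\|\bar X_a\|>6$ has probability at most $2e^{-8d}$. So $\|\bar X_a\|^2\le36\varphi$ outside a negligible event.

*Off-diagonal blocks.* For $a\ne a'$, conditional independence shows that every pair $(X_a^j,X_{a'}^{j'})$ has the conditional law of $(X_a,X_{a'})$. So $\|\bar X_a^\top\bar X_{a'}\|\le\varphi/N$ outside a negligible event.

Together these give $\|\bar X\|^2\le37\varphi$. For fixed unit vectors $c$ and $y$,

$$
\Pr\big(\langle Xc,y\rangle>7\sqrt\varphi\mid\pi\big)^k\le\Pr\big(\|\bar X\|>7\sqrt\varphi\mid\pi\big).
$$

Since $k\le\mathrm{poly}$, the event on the left is itself negligible.

Now condition on the tapes of $\mathcal A$. This fixes the subspace $\tilde GV_{\mathcal A}$, of dimension at most $Nt$, and leaves the law of $X_{\mathcal A^c}$ unchanged. Apply the last bound with $y$ in a $1/4$-net of the unit sphere of that subspace, and $c$ in a $1/4$-net of the unit vectors supported on $\mathcal A^c$. There are at most $81^{Nt}$ pairs, and passing from the nets to the spheres loses a factor $2$. A union bound over the $2^N$ sets $\mathcal A$ finishes the proof. ∎

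### D.2 The downlink limit and a representation

Write $q(c)=\sum_\tau c_\tau q_\tau$. Call $\mathcal A$ *small* if $|\mathcal A|\varphi\le1/200$. Every set of at most two workers is small.

**Lemma 8.** *Outside a negligible event, for every $\mathcal A$ and every $x\in V_{\mathcal A}$ there is a vector $c$ with*

$$
\|x+q(c)\|\le2\|\tilde Gx\|,\qquad\|c\|\le2\|\tilde Gx\|,\qquad\|c_{\mathcal A^c}\|\le20\sqrt\varphi\,\|\tilde Gx\| .
$$

*If $\mathcal A$ is small, one can take $c_{\mathcal A^c}=0$.*

*Proof.* Consider any query process that continues from our conditioning by running some of the workers through the phase. Let $S$ be the map in (6), restricted to the new directions of $V$.

For every $\tau$, the difference $\tilde Gq_\tau-Sq_\tau$ lies in the span of the earlier vectors $\Pi_F^\perp r_{\tau'}$. By (9) and induction, the vectors $\Pi_F^\perp r_\tau$ have the same span as the vectors $Sq_\tau+\tilde\xi_\tau$.

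For any $x$ in the new part of $V$, the difference $\tilde Gx-Sx$ lies in this span. So there are coefficients $c$, supported on the workers being run, with

$$
\tilde Gx=S\big(x+q(c)\big)+\sum_\tau c_\tau\tilde\xi_\tau .
\tag{11}
$$

Lemma 6 applies jointly to the vectors $g_k$ and $\tilde\xi_\tau$, taken in the order in which they are revealed. When its conclusion holds with $\delta\le1/2$, equation (11) gives

$$
\|x+q(c)\|^2+\|c\|^2\le4\|\tilde Gx\|^2 .
\tag{12}
$$

*Small sets.* Run only the workers of $\mathcal A$, feeding them a fixed sequence of incoming messages. There are at most $2^{d/200}$ such sequences. For each, Lemma 6 with $\delta=1/2$ fails with probability at most $3e^{-d/128}$. The union over all sequences and all small sets is negligible. The sequence actually received reproduces the true queries of $\mathcal A$, so (12) proves the claim.

*Other sets.* Use the true run of all workers, with $\delta=\sqrt\varphi$. The Gram matrix of the vectors $g_k,\tilde\xi_\tau$ is then within $3\delta$ of the identity. Take inner products of (11) with the $\tilde\xi_\tau$, and note that $\tilde Gx\perp F$. With (12), this gives

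$$
\|X^\top\tilde Gx-c\|\le6\sqrt\varphi\,\|\tilde Gx\| .
$$

Lemma 7 completes the proof. ∎

### D.3 Passing to fewer workers

Assume (8) and the conclusion of Lemma 8. Define

$$
\gamma_k=\sup\{\|x\|:\ x\in V_{\mathcal A},\ |\mathcal A|\le k,\ \|\tilde Gx\|\le1\}.
$$

This is finite, because Lemma 8 shows that $\tilde Gx=0$ forces $c=0$ and then $x=0$.

Take $|\mathcal A|=k$ and $x\in V_{\mathcal A}$ with $\|\tilde Gx\|\le1$, and let $c$ be given by Lemma 8. Split $q(c)=\sum_ax_a$ by worker, so that $x_a\in V_{\{a\}}$. From (8), (9) and $\rho t\le1/\ell$,

$$
\|\tilde Gx_a\|^2\le\frac4\ell\|c_a\|^2,\qquad\|\tilde Gq(c)\|\le1+3\cdot2=7 .
\tag{13}
$$

For $k=1$, the set is small, so $\|x\|\le2+4\gamma_1/\sqrt\ell\le2+\gamma_1/2$. Hence $\gamma_1\le4$.

For $k\ge2$ we use Maurey's sampling argument. Let $k_1=\lceil k/\ell\rceil$. Draw $k_1$ workers uniformly, with replacement, from $\mathcal A$, and sum their vectors $x_a$ with weight $k/k_1$. If $\mathcal A$ is not small and $k<N$, also draw $k_1$ workers from $\mathcal A^c$ and add their vectors with weight $(N-k)/k_1$. The result $x'$ has mean $q(c)$.

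The first weight is at most $\ell$. The second is at most $\ell/\varphi$, because $k>1/(200\varphi)\ge N\varphi$ in that case. By (13),

$$
\mathbf E\|\tilde Gx'\|^2\le49+4\|c_{\mathcal A}\|^2+\frac4\varphi\|c_{\mathcal A^c}\|^2\le49+16+1600\le41^2 .
$$

The vector $x'$ involves at most $k'$ workers, where $k'=k_1$ if $\mathcal A$ is small and $k'=2k_1$ otherwise. Therefore $\|q(c)\|^2\le\mathbf E\|x'\|^2\le41^2\gamma_{k'}^2$, and

$$
\gamma_k\le2+41\gamma_{k'} .
$$

Finally, $k'\le\max\{2,4k/\ell\}$, and $k=2$ gives $k'=1$. Starting from $N$, the recursion reaches $1$ in $O(1+\sqrt{\log N})$ steps. Thus $\gamma_N=2^{O(1+\sqrt{\log N})}$. A union bound over the phases proves Lemma 4. ∎

## E Proof of Lemma 5

Put $\delta=1/K$.

**(i)** Consider the bidiagonalization process $u_1=b$, $v_j=z_j/\|z_j\|$, $u_{j+1}=g_j/\|g_j\|$, for $j\le k=\lceil K\rceil$. By (6),

$$
Gv_j=\|z_j\|u_j+\|g_j\|u_{j+1}.
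$$

By Lemma 6, all these norms are within $\delta$ of $1$ outside a negligible event. Take

$$
x=\sum_{j=1}^k(-1)^{j-1}\Big(1-\frac{j-1}k\Big)v_j .
$$

Then $\|x\|^2\le k$ and $\|Gx-b\|\le k^{-1/2}+2\delta\sqrt k$. Hence $\Psi(x)=O(1/K)$.

**(ii)** Consider the process that first obtains $G^\top b$, then follows the whole run in order, and finally obtains $G\hat x$. Outside a negligible event, Lemma 6 gives $\|Z\|\le1+\delta$ and places the singular values of $S$ in $[1-\delta,1+\delta]$.

Treat the final query as phase $r+1$. It adds at most one direction $v_k$, and $\|Gv_k\|\ge\|g_k\|\ge1/2$. So this phase also satisfies (5).

On $\mathbb R\oplus V$ define

$$
\hat S(\alpha,x)=\alpha b+Sx,\qquad\Xi(\alpha,x)=(1+\delta)^{-2}\hat S^\top Zx .
$$

Every $g_k$ is orthogonal to $b$, so $\|\hat S\|\le1+\delta$ and $\|\Xi\|\le1$. Also $g_{k'}\perp Zv_k$ for $k'\ge k$. Thus $\Xi$ is strictly upper triangular in the basis $(1,0),v_1,v_2,\dots$.

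Let $L=(I+\Xi)^{-1}$. Divide it into blocks, with block $0$ for $\mathbb R$ and block $s$ for $V_s\ominus V_{s-1}$. Then $L$ is block upper triangular and $L_{00}=1$. For $x$ in block $s\ge1$, equations (5) and (6) give

$$
\gamma^{-2}\|x\|^2\le\|Sx+Zx\|^2\le2(1+\delta)^2\langle x,(I+\Xi)x\rangle .
$$

Hence $\|L_{ss}\|\le5\gamma^2$.

We now bound the off-diagonal blocks by positivity, an idea from Davies and Simon [19]. Since $\|\Xi\|\le1$, we have $L+L^\top\succeq0$. Its principal submatrix on blocks $0$ and $s$ has off-diagonal part $L_{0s}$, so

$$
\|L_{0s}\|^2\le4L_{00}\|L_{ss}\|\le20\gamma^2 .
$$

The first row of $L$ therefore has norm at most $5\gamma\sqrt{r+1}$.

Let $w=(-1,\hat x)$. By (6), $G\hat x-b=\hat Sw+Z\hat x$. Apply $\hat S^\top$, and use $\|S^\top S-I\|\le3\delta$ and $(1+\delta)^2-1\le3\delta$. This gives

$$
\|(I+\Xi)w\|\le2\|G\hat x-b\|+6\delta\|\hat x\|\le\sqrt{40\,\Psi(\hat x)} .
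$$

The first coordinate of $L(I+\Xi)w$ is $-1$. Hence $1\le25\gamma^2(r+1)\cdot40\,\Psi(\hat x)$. ∎

## F Proof of Theorem 2

We may assume $T\le\kappa$, since $T_*\le4\kappa$.

**The terms $\kappa/N$ and $D$.** Take $n=\lfloor\kappa/100\rfloor$. Let one component be $\frac12\|x-b\|^2$ and the others zero. Choose $b$ uniformly from a $1/2$-separated set of $2^{\Omega(d)}$ unit vectors. Since $P^*\le1/(2\kappa)$, condition (2) implies $\|\hat x-b\|\le1/5$, so the output identifies $b$.

If $NT\le n/10$, then with probability at least $0.9$ nobody samples the nonzero component, and the output is independent of $b$. Hence $T=\Omega(\kappa/N)$.

If $T\le n/10$, then with probability at least $0.9$ worker 1 does not sample it. Given the coins and indices, its output then takes at most $2^{BT}$ values. Success requires $BT=\Omega(d)$. Hence $T=\Omega(\min\{\kappa,D\})=\Omega(D)$.

**The remaining terms.** Use (4) with $n=\lceil400(N\kappa)^2+100/\rho\rceil$. With probability at least $0.99$, all indices drawn in $2\kappa$ steps are distinct. Outside a negligible event, the Gaussian bound of Section C gives

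$$
\|G\|\le3,\qquad\max_i\|\Gamma_i\|\le3,\qquad\frac\rho2I\preceq\frac1n\sum_i\Gamma_i^\top\Gamma_i\preceq2\rho I .
$$

The instance then satisfies Assumption 2. With $K=\sqrt{\rho\kappa}$, we have

$$
\frac\rho{324}\Psi\le P\le\frac\rho2\Psi,\qquad\kappa^{-2}\le\frac\rho{K^2}.
$$

Let $t\le D$ be a phase length to which Lemma 4 applies, and pad the run to $r=\lceil T/t\rceil$ phases. Suppose $K\ge2$. With positive probability the algorithm succeeds, the bounds above hold, and the conclusions of Lemmas 4 and 5 hold. On this event,

$$
\frac1{1000\gamma^2(r+1)}\le\Psi(\hat x)=O(1/K).
$$

So $T+2t=\Omega(tK/\gamma^2)$. Since $t\le D=O(T)$, we obtain

$$
T=\Omega\big(t\sqrt{\rho\kappa}/\gamma^2\big).
\tag{14}
$$

If $K<2$, then (14) follows directly from $T=\Omega(D)$.

Taking $t=1$, $\rho=1$ and $\gamma=2$ gives $T=\Omega(\sqrt\kappa)$. This also covers the last term of the theorem when $D<400\sqrt N$.

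Otherwise take $t=\lfloor D/(400\sqrt N)\rfloor$ and $p=\lfloor d/(\ell t)\rfloor$. Then $1/(2\ell t)\le\rho\le1/(\ell t)$, and (14) gives

$$
T=\Omega\left(\frac{\sqrt{\kappa t}}{\gamma^2\sqrt\ell}\right)=\Omega\left(2^{-O(\sqrt{\log N})}\frac{\sqrt{\kappa D}}{N^{1/4}}\right).\qquad∎
$$
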